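# Learning Linear Thresholds From Fragmented Data Under Mixture Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC learning of linear threshold functions when the input distribution is known, but each labeled example shows only $k$ of its $d$ coordinates. Goldberg proved that the sample complexity is polynomial in $\epsilon^{-1}$ if the distribution has finite variances and its one-dimensional projections have bounded densities. He conjectured the same for finite mixtures of such distributions, even when they lie in different affine subspaces. We ask what mixing does to the *degree* of the polynomial.

We prove the conjecture, and show that the worst-case degree for $m$ components is exactly $4^m$. One coordinate per example and $O(\epsilon^{-4^m}\log\delta^{-1})$ examples always suffice. For every $k$ and every $d\ge 2k+2m$, some fixed mixture requires $\epsilon^{-4^m+o(1)}$ examples. For mixtures with bounded support we determine the worst-case degree for all $m$, $d$ and $k\le d-2$. It is $2^{r+1}$, where $r=\min\{m,\lfloor (d-k)/2\rfloor\}$.

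## 1 Introduction

A data set is often pooled from several populations. If examples are complete, this makes no difference to the standard bounds for learning a linear threshold function, which hold for every input distribution. If each example reveals only a few coordinates, the learner may be unable to tell which population it came from. The errors that a hypothesis makes on one population can then cancel the evidence of its errors on another.

This paper determines how far the cancellation can go. A very small error on one population can conceal a much larger error on a second, which can conceal a still larger error on a third, and so on. Each link in the chain multiplies the degree of the sample complexity by a constant, and we identify that constant.

The rest of this section gives the background, the model, our results and some preliminary facts. Section 2 bounds, from above and below, the difficulty of telling two threshold functions apart. Section 3 turns the upper bound into a learning algorithm. Section 4 treats bounded domains, and section 5 lists open problems.

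### 1.1 Background and Motivation

Learning from $k$ coordinates per example is the Restricted Focus of Attention ($k$-RFA) model of Ben-David and Dichterman [2]. Goldberg [8] studied it for linear thresholds over $\mathbf R^d$ with a known input distribution. He showed that the sample complexity can grow arbitrarily fast with $\epsilon^{-1}$, and that it is polynomial for the distributions that we call regular (definition 1). He extended this to one regular distribution together with finitely many point masses, and conjectured [8, section 5] that it extends to all finite mixtures of regular distributions.

Such mixtures arise whenever different populations satisfy different linear constraints. There is no general principle that mixing preserves polynomial sample complexity. The bad planar distribution of [8, section 2.3] lives on two parallel lines, and on either line alone one coordinate reveals the whole input.

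One might hope that regularity makes mixing harmless, so that the number of components affects only a constant factor. This is why we ask for the degree of the polynomial as well as its existence.

### 1.2 Formalization of the Learning Problem

A *linear threshold function* is $F(x)=\mathbf 1[f(x)>0]$, where $f$ is an affine function on $\mathbf R^d$, possibly constant. A *window* is a set of $k$ coordinates. An example is a triple $(I,x_I,F(x))$, where $x$ is drawn from the known distribution $D$ and $I$ is an independent, uniformly random window. Since $d$ is fixed, letting the learner choose $I$ would change only constant factors.

Let $n_k(D,\epsilon,\delta)$ be the least number of examples with which some learner, for every target $F$, outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. We assume $\epsilon,\delta\le 1/2$. The *degree* of $D$ is
$$\kappa_k(D)=\limsup_{\epsilon\to0}\frac{\log n_k(D,\epsilon,1/4)}{\log\epsilon^{-1}}.$$

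**Definition 1** *Let $S(D)$ be the smallest affine subspace having probability 1. Call $D$* regular *if its coordinates have finite variances and, for some $M$, the variable $u\cdot x$ has density at most $M$ for every unit vector $u$ parallel to $S(D)$. An* $m$-mixture *is a convex combination of at most $m$ regular distributions, called its* components.

Regularity is the condition of [8] that $V(D)$ and $M(D)$ be finite. Gaussians of any rank, uniform distributions on polytopes, and point masses are regular. Our results are as follows.

| Class of distributions on $\mathbf R^d$ | Largest degree | Range |
|---|---|---|
| $m$-mixtures | $4^m$ | $d\ge 2k+2m$ |
| all finite mixtures of regular distributions | between $2^{d-3}$ and $2^{d+1}$ | $k=1$, $d\ge4$ |
| $m$-mixtures with bounded support | $2^{1+\min\{m,\lfloor(d-k)/2\rfloor\}}$ | $k\le d-2$ |

The upper bound $\min\{4^m,2^{d+1}\}$ holds for all $k$ and $d$. Each lower bound holds for one fixed distribution and all small $\epsilon$.

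Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on $d,k,m$ and $D$, but never on the threshold functions or on $\epsilon,\delta$. Some dependence on $D$ is unavoidable, by example 2 of [8].

### 1.3 Related Work on Chow Parameters and Marginals

We use the *Chow vector* $\chi(F)=E[F(x)(1,x)]\in\mathbf R^{d+1}$. Chow [4] showed that it determines a threshold function on the boolean cube, and Birkendorf et al. [3] applied it to RFA learning. Robust versions for the uniform distribution on the cube appear in [9, 10, 5, 6]. For a single continuous distribution, robustness follows from anti-concentration [8, 7]. We know of no earlier bound for general $m$-mixtures, where a whole component may lie on the target hyperplane.

Our upper bound repeatedly passes to a subspace on which the defining affine function nearly vanishes, and renormalizes. That idea comes from [9, 5]. The resulting repeated square roots also resemble Sturm's error bounds for linear matrix inequalities [13]. To obtain the exact degree we remove two dimensions at each step, and we treat separately the components that meet the threshold only in their tails.

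Our lower bounds borrow two devices from [8]: nearby parallel sets with almost equal projections, and a single distribution containing a hard instance for every accuracy. They also use a phenomenon found by Simons [12], that marginals need not determine the expectation of a sum of three non-integrable variables. See Puccetti et al. [11] for further examples, and Whitmeyer [14] for $k$-dimensional marginals. Lemma 10 is a quantitative, finite-scale form of this phenomenon, which we prove directly.

Theorem 10 of [8] states a sample size of order $\epsilon^{-2}$ for comparing two functions under one regular distribution. Its proof separates two means by order $\epsilon^2$, which yields a sample size of order $\epsilon^{-4}$. The case $m=1$ of our results confirms that 4 is the correct degree. The polynomiality asserted there is unaffected.

### 1.4 Technical Preliminaries

**Fact 2** *Let $D$ be regular and $f$ affine. Let $a$ be the length of the gradient of $f$ on $S(D)$, and let $b=(Ef^2)^{1/2}>0$. If $\int_Z|f|\,dD\le\Delta$, then*

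1. *$D(Z)\le C(\Delta/a)^{1/2}$, if $a>0$;*
2. *$D(Z)\le C(\Delta/b+(a/b)^2)$;*
3. *$D(Z)\le C(\Delta/b)^{2/5}$;*
4. *$D(Z)\le C(\Delta/b)^{1/2}$, if $D$ has bounded support.*

**Proof:** We may assume $b=1$ and $0<\Delta\le1$. For every $t>0$,
$$D(Z)\le D(|f|<t)+\Delta/t.$$
For part 1, use $D(|f|<t)\le2Mt/a$ with $t=(a\Delta)^{1/2}$.

Part 2 is trivial unless $a$ is small. In that case $\mathrm{Var} f\le Ca^2$ gives $|Ef|\ge3/4$, and Chebyshev's inequality gives $D(|f|<1/2)\le Ca^2$.

For part 3, use part 1 if $a\ge\Delta^{1/5}$, and part 2 otherwise. For part 4, either $a\ge c$ and part 1 applies, or $|f|\ge1/2$ on the whole support. □

The other facts concern finite signed measures. We write $\|\mu\|$ for total variation, $\check\mu$ for the reflection of $\mu$ in the origin, and $\langle x\rangle$ for the unit mass at $x$. Products of measures are convolutions, and $1=\langle0\rangle$. The *radius* of $\mu$ is the largest length of a point of its support.

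Write $\mu\equiv\nu$ if $\mu$ and $\nu$ have the same marginal on every window. This relation respects sums, convolutions and reflection.

**Fact 3** *For each window $I$ let $B_I$ be a probability measure on $\{x:x_I=0\}$. Then*
$$1\equiv 1-\prod_I(1-B_I)=\sum_{\mathcal I\neq\emptyset}(-1)^{|\mathcal I|+1}\prod_{I\in\mathcal I}B_I,$$
*where $\mathcal I$ ranges over nonempty families of windows.*

**Proof:** The factor $1-B_I$ has zero marginal on $I$, and hence so does the product. □

For $\mu$ on a linear subspace $E$, let $M_E(\mu)$ be the supremum, over unit vectors $u\in E$, of the essential supremum of the density of $u\cdot x$ under $|\mu|$. It is infinite if some such density does not exist. This quantity is countably subadditive, and $M_E(\omega*\mu)\le\|\omega\|M_E(\mu)$ for $\omega$ on $E$.

**Fact 4** *Let $E=E'+E''$. If $\lambda$ is a positive measure on $E'$ and $B$ is uniform on a ball of radius $t$ in $E''$, then*
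$$M_E(\lambda*B)\le C\big(M_{E'}(\lambda)+\|\lambda\|/t\big),$$
*where $C$ depends only on the subspaces.*

**Proof:** A unit vector of $E$ has a projection of length at least $c$ onto $E'$ or onto $E''$. Use the density bound of the corresponding factor. □

## 2 Effect of Mixing on Sample Complexity of Pairwise Comparisons

We first show that two threshold functions with close Chow vectors must nearly agree. We then construct mixtures for which this bound is essentially the best possible, whatever statistics the learner uses.

### 2.1 A Polynomial Bound for Every Finite Mixture

Fix $D=\sum_{j=1}^mp_jD_j$ with $p_j>0$ and $D_j$ regular. Let $F,G$ be linear threshold functions, let $Z=\{F\ne G\}$, and put $\epsilon_j=D_j(Z)$.

For $J\subseteq\{1,\dots,m\}$ let $D_J=\sum_{j\in J}p_jD_j$. Let $S_J$ be the affine hull of the sets $S(D_j)$, $j\in J$, with $\dim S_\emptyset=-1$. Define
$$\Delta_J=\Big|\int(F-G)(1,x)\,dD_J\Big|.$$
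By Cauchy–Schwarz, for $J'\subseteq J$,
$$\Delta_{J'}\le\Delta_J+C\sum_{j\in J\setminus J'}\epsilon_j^{1/2}.\tag{1}$$

Let $\mathcal A_J$ be the space of affine functions on $S_J$, with the $L^2(D_J)$ norm $\|\cdot\|_J$. Write $\|\cdot\|_j$ for the $L^2(D_j)$ norm, and $\nabla_j$ for the gradient on $S(D_j)$. There are finitely many sets $J$, so a unit vector $f\in\mathcal A_J$ has an extension to $\mathbf R^d$ with coefficients at most $C$. Hence
$$\Big|\int(F-G)f\,dD_J\Big|\le C\Delta_J.\tag{2}$$

Chow's argument supplies one affine function whose integral over $Z$ is small in absolute value. The next lemma supplies a plane of them.

**Lemma 5** *There is $c_0>0$ such that the following holds whenever $\Delta_J\le c_0$ and $D_J(Z)>0$. There are a two-dimensional subspace $W\subseteq\mathcal A_J$ and a unit vector $h\in W$ such that, for all unit $w\in W$:*

1. *on $Z\cap S_J$ we have $(F-G)h=|h|$ and $|w|\le C|h|$;*
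2. *$\int_Z|w|\,dD_j\le C\Delta_J$ for every $j\in J$.*

**Proof:** Choose unit vectors $f,g\in\mathcal A_J$ that define $F,G$ on $S_J$. (If a defining function vanishes identically there, use a negative constant.) They are distinct, since $D_J(Z)>0$. On $Z\cap S_J$ we have $(F-G)f=|f|$, so (2) gives $\int_Z|f|\,dD_J\le C\Delta_J$.

We claim that $\|f+g\|_J\ge c$. Some $j\in J$ has $\|f\|_j\ge1$. By fact 2(3), $\epsilon_j<1/2$ if $c_0$ is small. The same fact, applied to the event $\{|f|\le t\}$, gives a constant $t>0$ with $D_j(|f|\le t)\le1/4$.

Suppose that $\|f+g\|_j\le t/2$. Then $D_j(|f+g|\ge t)\le1/4$. So with probability at least $1/2$ we have $|f+g|<|f|$, which forces $fg<0$. This contradicts $\epsilon_j<1/2$, and proves the claim.

Let $W$ be spanned by the orthonormal pair
$$h=\frac{f-g}{\|f-g\|_J},\qquad q=\frac{f+g}{\|f+g\|_J}.$$
On $Z\cap S_J$ the function $h$ has the sign of $F-G$. Also $fg\le0$ there, so $|f+g|\le|f-g|\le2|h|$, and the claim gives $|q|\le C|h|$. This proves part 1. Part 2 follows by applying (2) to $h$. □

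For $K\subseteq J$ and $j\in J$ consider the linear maps on $\mathcal A_J$ given by
$$R_Kf=f|_{S_K},\qquad R_{K,j}f=(f|_{S_K},\nabla_jf).$$
There are finitely many of them. Fix $\theta>0$ such that all their nonzero singular values are at least $2\theta$. If a subspace has larger dimension than the kernel of one of these maps, it contains a unit vector orthogonal to that kernel. The image of this vector has length at least $2\theta$.

For a nonzero subspace $W\subseteq\mathcal A_J$ put
$$J(W)=\{j\in J:\ \|w\|_j<\theta\text{ for all unit }w\in W\}.$$

**Observation 6** *$\dim S_{J(W)}\le\dim S_J-\dim W$.*

Indeed, for $K=J(W)$ every unit $w\in W$ has $\|w\|_K\le\theta$. So $\dim W$ is at most the dimension of $\ker R_K$, which is $\dim S_J-\dim S_K$.

Fact 2(3) bounds the disagreement on each component outside $J(W)$ by $C\Delta_J^{2/5}$. Used alone, this would lead to degree $5^m$. The next lemma shows that whenever the exponent $1/2$ is unavailable, we make enough extra progress to compensate.

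**Lemma 7** *Suppose $\Delta_J\le\Delta\le c_0$ and $D_J(Z)>0$. Then some $J'\subset J$ satisfies one of the following.*

*(A) $|J\setminus J'|\ge1$, $\ \dim S_{J'}\le\dim S_J-2$, and $\epsilon_j\le C\Delta^{1/2}$ for all $j\in J\setminus J'$.*

*(B) $|J\setminus J'|\ge2$, $\ \dim S_{J'}\le\dim S_J-3$, and $\epsilon_j\le C\Delta^{1/4}$ for all $j\in J\setminus J'$.*

**Proof:** Take $W$ from lemma 5 and put $K=J(W)$. Then $\dim S_K\le\dim S_J-2$, so $K\neq J$. By fact 2(3),
$$\epsilon_j\le C\Delta^{2/5}\qquad(j\in J\setminus K).\tag{3}$$
If $\dim\ker R_{K,j}\le1$, some unit $w\in W$ has $\|w\|_K^2+|\nabla_jw|^2\ge4\theta^2$, and so $|\nabla_jw|\ge\theta$. Fact 2(1) therefore gives
$$\dim\ker R_{K,j}\le1\ \Longrightarrow\ \epsilon_j\le C\Delta^{1/2}.\tag{4}$$
Let $b$ be the maximum of $\|w\|_K$ over unit $w\in W$. We use the first of the following cases that applies.

Case 1: $J\setminus K=\{j\}$. A function in $\ker R_{K,j}$ vanishes on $S_K$ and is constant on $S(D_j)$. That constant determines it on $S_J$. So (4) applies, and (A) holds with $J'=K$.

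Case 2: $\dim S_K\le\dim S_J-3$. By (3), (B) holds with $J'=K$.

Case 3: $b\le\Delta^{1/4}$. Now $\ker R_K$ has dimension exactly 2. Let $j\in J\setminus K$. If (4) does not apply, then $\nabla_j$ vanishes on $\ker R_K$, so $|\nabla_jf|\le C\|f\|_K$ for all $f\in\mathcal A_J$. Apply fact 2(2) to a unit $w\in W$ with $\|w\|_j\ge\theta$. This gives $\epsilon_j\le C(\Delta+b^2)\le C\Delta^{1/2}$. Thus (A) holds with $J'=K$.

Case 4: $b>\Delta^{1/4}$. Choose a unit $w\in W$ with $\|w\|_K=b$. Let $W'\subseteq\mathcal A_K$ be spanned by its restriction, and put $J'=K(W')$. By observation 6, $\dim S_{J'}\le\dim S_J-3$. For $j\in K\setminus J'$ we have $\|w\|_j\ge\theta b$, so fact 2(3) gives
$$\epsilon_j\le C(\Delta/b)^{2/5}\le C\Delta^{3/10}.$$
Together with (3), this gives (B). □

**Theorem 8** *Let $D$ be an $m$-mixture on $\mathbf R^d$ and let $\alpha=\min\{4^m,2^{d+1}\}$. For all linear threshold functions $F,G$,*
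$$D(F\ne G)\le C\,|\chi(F)-\chi(G)|^{2/\alpha}.$$

**Proof:** Suppose $|\chi(F)-\chi(G)|\le\eta$. We may assume that $\eta>0$ is below a suitably small constant. Start with $J=\{1,\dots,m\}$ and $\Delta=\eta$, and apply lemma 7 until $D_J(Z)=0$.

By (1), a step of type (A) lets us replace $\Delta$ by $C\Delta^{1/4}$, and a step of type (B) lets us replace it by $C\Delta^{1/8}$. In either case the discarded components have $\epsilon_j\le C\Delta^2$ for the new value of $\Delta$.

After $a$ steps of type (A) and $b$ of type (B), we have $\Delta\le C\eta^{1/2^{2a+3b}}$. Counting components gives $a+2b\le m$, and counting dimensions gives $2a+3b\le d+1$. Hence $2^{2a+3b}\le\alpha$. So $\Delta\le C\eta^{1/\alpha}\le c_0$ throughout, and at the end $D(Z)\le C\eta^{2/\alpha}$. □

### 2.2 Mixtures on Nested Subspaces

Both of our lower bounds use the following framework. Let $s\ge k$ and $d\ge s+2m$, and put
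$$E_0=\{(p(1),\dots,p(d)):p\text{ a polynomial of degree}<s\}.$$
Any $s$ coordinates of a point of $E_0$ can be prescribed arbitrarily. Choose linear subspaces $E_0\subset E_1\subset\dots\subset E_m$ with $\dim E_j=s+2j$.

Let $P_j$ be the orthogonal complement of $E_{j-1}$ in $E_j$, and give this plane polar coordinates. The *angle* of a point of $E_j\setminus E_{j-1}$ is the angle of its projection to $P_j$. For $i\ge1$ define the wedge
$$K_{ij}=\{x\in E_j\setminus E_{j-1}:\ x\text{ has angle in }(\tfrac1{i+1},\tfrac1i)\}.$$
The wedges $\pm K_{ij}$ are pairwise disjoint, and $K_{ij}$ is invariant under translation by $E_{j-1}$. The index $j$ will number the components, and $i$ will number the accuracies.

A signed measure is *$(i,j)$-oriented* if it is a positive measure on $K_{ij}$ minus a positive measure on $-K_{ij}$. This property is preserved by sums, by convolution with positive measures on $E_{j-1}$, and by $\tau\mapsto-\check\tau$.

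**Lemma 9** *Let $\sigma_{ij}$ be $(i,j)$-oriented, let $\pi_i>0$, and let $\beta$ be a positive measure on $E_m$ that gives no mass to any $\pm K_{im}$. Put $\tilde D_j=\sum_i\pi_i|\sigma_{ij}|$, adding $\beta$ when $j=m$. Suppose that each $\tilde D_j$ has finite mass, finite second moment and finite $M_{E_j}$. Let $\Lambda>0$ be their total mass.*

*Then $D=\Lambda^{-1}\sum_j\tilde D_j$ is an $m$-mixture. For each $i$ there are $0/1$ functions $F_i,G_i$ such that:*

1. *$(F_i-G_i)D=\pi_i\sigma_i/\Lambda$, where $\sigma_i=\sum_j\sigma_{ij}$;*
2. *on $E_m\setminus E_{m-1}$, both equal 1 at angles in $(1,\pi)$ and both equal 0 at the opposite angles;*
3. *if $\epsilon<\pi_i\|\sigma_{i1}\|/2\Lambda$ and $n\ge n_k(D,\epsilon,1/4)$, then the distributions of $n$ examples labeled by $F_i$ and by $G_i$ differ by at least $1/2$ on some event.*

**Proof:** Finiteness of $M_{E_j}$ implies that $\tilde D_j$ gives no mass to any proper affine subspace of $E_j$. So each nonzero $\tilde D_j$ is regular after normalization.

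Let $f_j,g_j$ be linear functions of the orthogonal projection to $P_j$. Choose $f_j$ positive at angles in $(\frac1{i+1},\frac1{i+1}+\pi)$, and $g_j$ positive at angles in $(\frac1i,\frac1i+\pi)$. Let $F_i$ and $G_i$ be the pointwise limits, as $t\to\infty$, of the linear threshold functions
$$\mathbf 1\Big[\sum_lt^lf_l>0\Big]\quad\text{and}\quad\mathbf 1\Big[\sum_lt^lg_l>0\Big].$$
On $E_j$ the terms with $l>j$ vanish, and the term $l=j$ dominates wherever it is nonzero. Hence $F_i-G_i=\mathbf 1_{K_{ij}}-\mathbf 1_{-K_{ij}}$ almost everywhere for $\tilde D_j$. Parts 1 and 2 follow.

Under the hypothesis of part 3, the two threshold functions disagree with probability more than $2\epsilon$ when $t$ is large. Consider the event that a successful learner's output is within $\epsilon$ of the first. It has probability at least $3/4$ when the first is the target, and at most $1/4$ when the second is. So the two sample distributions are at variation distance at least $1/2$. Let $t\to\infty$. □

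Part 1 describes all the evidence in an example. Given the window $I$, the distributions of an example under $F_i$ and $G_i$ differ by the $I$-marginal of $\pi_i\sigma_i/\Lambda$ on label 1, and by its negative on label 0. We therefore want $\sigma_{i1}$ to be large and all the marginals of $\sigma_i$ to be tiny.

### 2.3 Mixtures Which Attain Degree $4^m$

The construction follows the losses in the proof of theorem 8. Regularity allows disagreement of mass $\gamma$ to lie within distance $\gamma$ of a subspace, where it moves the Chow vector by only $\gamma^2$. Finite variance allows the next component to place mass $\gamma^4$ at distance $\gamma^{-2}$, which is enough to move the Chow vector back. The difficulty is that entire marginals must cancel, and not just their means.

Take $s=2k$. Fix $i,j$ and $\gamma>0$, and write $E=E_j$. In this subsection constants depend only on $d,k,m$ and the chosen subspaces. For a set $U$ of at most $2k$ coordinates, let $E^U$ and $E_0^U$ be the subspaces of $E$ and $E_0$ on which $x_U=0$. We have
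$$E^U+E_0^T=E^T\quad(T\subseteq U),\qquad\quad E_0^T+E_0^I=E_0^{T\cap I}\quad(|T|,|I|\le k).\tag{5}$$
For the first identity, subtract from $x\in E^T$ a point of $E_0$ that agrees with it on $U$. For the second, subtract from $x\in E_0^{T\cap I}$ a point of $E_0$ that vanishes on $T$ and agrees with $x$ on $I$.

In particular $E^U+E_0=E$, so $E^U$ projects onto $P_j$. Thus $E^U\cap K_{ij}$ contains a ball of $E^U$ of radius $c_1\gamma/i^2$ that lies within distance $\gamma$ of the origin, for a constant $c_1\le1$. Let $Y_U$ be uniform on this ball.

Call a signed measure on $E$ *thick with weight $a$* if it is a finite sum $\sum_l\omega_l*B_l$, where $\sum_l\|\omega_l\|\le a$ and each $B_l$ is uniform on a ball of radius at least $c_1\gamma/i^2$ in some $E^U$. If $\tau$ is such a measure and $\lambda$ is a positive measure on $E_{j-1}$, then fact 4 gives
$$M_{E_j}(\lambda*\tau)\le Ca\big(M_{E_{j-1}}(\lambda)+i^2\|\lambda\|/\gamma\big).\tag{6}$$

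The main step imitates an arbitrary measure by an oriented one. The remainder is $N$ times lighter and $N$ times further away, up to constants.

**Lemma 10** *Let $\mu$ be a signed measure on $E$ of radius at most $t$, where $t\ge\gamma$, and let $N\ge1$. Then $\mu\equiv\tau+\mu'$, where*

1. *$\tau$ is $(i,j)$-oriented;*
2. *$\tau$ and $\mu'$ are thick with weight $C\|\mu\|$ and have radius at most $CNt$;*
3. *$\|\mu'\|\le C\|\mu\|/N$.*

**Proof:** Let $A_I$ be uniform on the centered ball of radius $Nt$ in $E_0^I$. Let $B_U$ be uniform on the centered ball of radius $Nt$ in $E^U$. For a nonempty family $\mathcal I$ of windows, with intersection $T$, put
$$A_{\mathcal I}=\prod_{I\in\mathcal I}A_I,\qquad Q_{\mathcal I}=1-\prod_{\text{all windows }I}(1-B_{I\cup T}),\qquad\nu_{\mathcal I}=(-1)^{|\mathcal I|+1}\mu.$$
By fact 3, $\mu\equiv\sum_{\mathcal I}\nu_{\mathcal I}*A_{\mathcal I}$ and $Q_{\mathcal I}\equiv1$.

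Fix a linear map $\phi_T:E\to E_0$ that preserves the coordinates in $T$. We use it to move the positive part of $\nu_{\mathcal I}$ into $K_{ij}$ and the negative part into $-K_{ij}$:
$$\tilde\nu_{\mathcal I}=\phi_T(\nu_{\mathcal I}^+)*Y_T-\phi_T(\nu_{\mathcal I}^-)*\check Y_T.$$
Define
$$\tau=\sum_{\mathcal I}\tilde\nu_{\mathcal I}*A_{\mathcal I},\qquad\mu'=\sum_{\mathcal I}(\nu_{\mathcal I}-\tilde\nu_{\mathcal I})*A_{\mathcal I}*Q_{\mathcal I}.$$
Then $\mu\equiv\tau+\mu'$. Part 1 holds because $A_{\mathcal I}$ is a positive measure on $E_0$.

Expand $Q_{\mathcal I}$. Up to sign, each of its boundedly many terms is a probability measure convolved with some $B_U$, where $T\subseteq U$ and $|U|\le2k$. Part 2 is now immediate.

For part 3, note that $\nu_{\mathcal I}-\tilde\nu_{\mathcal I}$ is an integral, of total weight $\|\mu\|$, of measures $\pm(\langle x\rangle-\langle x'\rangle)$ in which $z=x-x'$ lies in $E^T$ and $|z|\le Ct$. So it suffices to show that
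$$\|(\langle z\rangle-1)*A_{\mathcal I}*B_U\|\le C/N.\tag{7}$$
By (5),
$$E^T=E^U+\sum_{I\in\mathcal I}E_0^I.$$
Hence $z$ is a sum of vectors of length at most $Ct$, one from each of these subspaces. Translating the uniform measure on a ball of radius $Nt$ by such a vector, within its own subspace, changes it by at most $C/N$ in total variation. Translating the factors of $A_{\mathcal I}*B_U$ one at a time gives (7). □

**Theorem 11** *If $d\ge2k+2m$, there is an $m$-mixture $D$ on $\mathbf R^d$ such that, for all small $\epsilon$,*
$$n_k(D,\epsilon,1/4)\ge\epsilon^{-4^m}\,2^{-C\sqrt{\log\epsilon^{-1}}}.$$

**Proof:** Fix $i$. Put $\gamma_1=2^{-i^2}$ and $\gamma_{j+1}=\gamma_j^4$. Write $a\lesssim b$ for $a\le2^{Ci}b$.

*One component.* Fix $j$ and put $\gamma=\gamma_j$, $N=2^i$ and $L=3\cdot4^{j-1}i$, so that $N^L=\gamma^{-3}$. Apply lemma 10 to $\mu=1$ with $t=\gamma$, then to the remainder, and so on, $L$ times in all. The $l$-th remainder has total variation at most $(C/N)^l$ and radius at most $(CN)^l\gamma$. Both $C^L$ and $N$ are $\lesssim1$. We obtain
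$$1\equiv\tau_j+\rho_j,$$
where $\tau_j$ is $(i,j)$-oriented, both measures are thick with weight $\lesssim1$, and
$$\|\rho_j\|\lesssim\gamma_j^3,\qquad\operatorname{radius}(\rho_j)\lesssim\gamma_j^{-2},\qquad\int|x|^2\,d|\tau_j|\lesssim\sum_{l<L}N^{-l}(N^{l+1}\gamma_j)^2\lesssim\gamma_j^{-1}.\tag{8}$$

*The chain of components.* For $j=1,\dots,m+1$ we construct positive measures $\lambda_j^+,\lambda_j^-$ on $E_{j-1}$ with
$$\|\lambda_j^\pm\|\lesssim\gamma_j,\qquad\operatorname{radius}(\lambda_j^\pm)\lesssim\gamma_j^{-1/2},\qquad M_{E_{j-1}}(\lambda_j^\pm)\lesssim1.\tag{9}$$
Let $\lambda_1^+=\lambda_1^-$ be $\gamma_1$ times the uniform distribution on the unit ball of $E_0$. Given $\lambda_j^\pm$, put
$$\sigma_{ij}=\lambda_j^+*\tau_j-\lambda_j^-*\check\tau_j,$$
and let $\lambda_{j+1}^\pm$ be the positive and negative parts of $\lambda_j^+*\rho_j-\lambda_j^-*\check\rho_j$.

By (8), the new measures have mass $\lesssim\gamma_j^4=\gamma_{j+1}$ and radius $\lesssim\gamma_j^{-2}=\gamma_{j+1}^{-1/2}$. The density bound in (9) follows from (6).

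The measure $\sigma_{ij}$ is $(i,j)$-oriented. By (6), (8) and (9), its total variation, its second moment and $M_{E_j}(\sigma_{ij})$ are all $\lesssim1$. By construction,
$$\lambda_j^+-\lambda_j^-\equiv\sigma_{ij}+\lambda_{j+1}^+-\lambda_{j+1}^-.$$
Summing over $j$ gives $\sigma_i\equiv\lambda_{m+1}^--\lambda_{m+1}^+$. So the marginal of $\sigma_i$ on every window has total variation $\lesssim\gamma_{m+1}=\gamma_1^{4^m}$.

On the other hand, equivalent measures have equal total mass, so $\tau_1(E_1)\ge1-\|\rho_1\|\ge1/2$ for large $i$. Oriented measures do not cancel when added. Hence $\|\sigma_{i1}\|\ge\gamma_1/2$.

*The distribution.* Take $\beta=0$ and $\pi_i=2^{-C'i}$, with $C'$ large enough that all the sums in lemma 9 converge. Put $\varepsilon(i)=\pi_i2^{-i^2}/5\Lambda$. The distributions of $n$ examples under $F_i$ and $G_i$ are at variation distance $\lesssim n\gamma_1^{4^m}$. Part 3 of lemma 9 gives, for large $i$,
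$$n_k(D,\varepsilon(i),1/4)\ge2^{4^mi^2-Ci}.$$
Given a small $\epsilon$, take the largest $i$ with $\varepsilon(i)\ge\epsilon$. Then $\log_2\epsilon^{-1}=i^2+O(i)$, and the theorem follows because $n_k$ is monotone in $\epsilon$. □

## 3 A PAC Algorithm

Theorem 8 shows that it is enough to match the Chow vector. The decomposition into components is used only in the analysis, and to fix the constant $c$ below.

### 3.1 The Algorithm

Let $\alpha=\min\{4^m,2^{d+1}\}$ and $\eta=c\,\epsilon^{\alpha/2}$.

1. Draw $O(\log\delta^{-1})$ groups, each of $O(\eta^{-2})$ examples $(I,x_I,y)$.
2. In each group, average the statistics $y$ and $(d/k)\,y\,x_l\,\mathbf 1[l\in I]$, for $l=1,\dots,d$.
3. Let $\hat\chi\in\mathbf R^{d+1}$ be the coordinatewise median of the group averages.
4. Output any linear threshold function $H$ with $|\chi(H)-\hat\chi|\le\eta$, if there is one.

### 3.2 Justification of the Algorithm

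**Theorem 12** *For every $m$-mixture $D$ on $\mathbf R^d$ and every $k\ge1$,*
$$n_k(D,\epsilon,\delta)=O\big(\epsilon^{-\min\{4^m,\,2^{d+1}\}}\log\delta^{-1}\big).$$

**Proof:** The statistics in step 2 are unbiased for the coordinates of $\chi(F)$, and their variances are bounded independently of $F$. By Chebyshev's inequality, each group average is within $\eta/\sqrt{d+1}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the medians satisfy $|\hat\chi-\chi(F)|\le\eta$ with probability at least $1-\delta$.

In that event $F$ itself is admissible in step 4. Every admissible $H$ has $|\chi(H)-\chi(F)|\le2\eta$, and so has error at most $\epsilon$ by theorem 8. □

This proves Goldberg's conjecture. Combining it with theorem 11, and taking $m=\lfloor(d-2)/2\rfloor$ for the second assertion, we obtain the following.

**Corollary 13** *For $d\ge2k+2m$, the maximum of $\kappa_k(D)$ over $m$-mixtures on $\mathbf R^d$ is $4^m$. For $d\ge4$, the supremum of $\kappa_1(D)$ over all finite mixtures of regular distributions on $\mathbf R^d$ lies between $2^{d-3}$ and $2^{d+1}$.*

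**Comment:** If $D$ can be sampled, the search can be done in polynomial time for fixed $d$, using the empirical covers of [8, section 3]. By Cauchy–Schwarz, an $\eta^2$-cover contains a function whose Chow vector is within $C\eta$ of $\chi(F)$. The Chow vectors of all its members can be estimated from artificial examples, and we output the member closest to $\hat\chi$. Misclassification noise of known rate $\nu<1/2$ is handled by replacing $y$ with $(y-\nu)/(1-2\nu)$.

## 4 Bounded Domains

The mixtures of theorem 11 have heavy tails. We now show that the degree remains exponential in $m$ on a bounded domain. Here we can also determine exactly how it depends on the number $d-k$ of concealed coordinates.

**Theorem 14** *Let $1\le k\le d-2$ and $r=\min\{m,\lfloor(d-k)/2\rfloor\}$.*

1. *Every $m$-mixture $D$ with bounded support has*
$$n_k(D,\epsilon,\delta)=O\big((\epsilon^{-1}\log\epsilon^{-1})^{2^{r+1}}\log\delta^{-1}\big).$$
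2. *Some $m$-mixture $D$ with bounded support has, for all small $\epsilon$,*
$$n_k(D,\epsilon,1/4)\ge c\,\big(\epsilon^{-1}/\log^4\epsilon^{-1}\big)^{2^{r+1}}.$$

For the upper bound we use more of the data than the Chow vector. In the notation of section 2.1, let
$$\Gamma_J=\sup_{I,T}\Big|\int(F-G)\,T(x_I)\,dD_J\Big|,$$
where $I$ ranges over windows and $T$ over linear threshold functions on $\mathbf R^I$. On a bounded domain, discarding component $j$ changes each of $\Delta_J$ and $\Gamma_J$ by at most $C\epsilon_j$.

**Lemma 15** *Suppose $D$ has bounded support and $\dim S_J\le k+1$. If $\Delta_J,\Gamma_J\le\Delta\le\min\{c_0,1/2\}$, then $D_J(Z)\le C\Delta\log\Delta^{-1}$.*

**Proof:** If $\dim S_J\le k$, then $x\mapsto x_I$ is injective on $S_J$ for some window $I$. On $S_J$, both $F$ and $G$ are then threshold functions of $x_I$, so
$$D_J(Z)=\int(F-G)F\,dD_J-\int(F-G)G\,dD_J\le2\Gamma_J.\tag{10}$$

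Now let $\dim S_J=k+1$ and $D_J(Z)>0$. Renumber so that $x_1,\dots,x_{k+1}$ are coordinates on $S_J$, and take gradients in these coordinates. Take $W$ and $h$ from lemma 5.

*Claim:* $h=u-v$, where $u,v$ are affine functions of at most $k$ coordinates each, their norms are at most $C$, and $|u|,|v|\le C|h|$ on $Z\cap\operatorname{supp}D_J$.

Choose $c_2>0$ so that an affine function with gradient shorter than $c_2$ varies by at most $1/2$ on the support. Suppose first that some unit $w\in W$ has such a gradient. Since $\|w\|_J=1$, we have $|w|\ge1/2$ throughout the support. By lemma 5, $|h|\ge c$ on $Z\cap\operatorname{supp}D_J$. We can take $u$ to be the $x_1$ term of $h$, and $v=u-h$.

Otherwise, the gradients of an orthonormal basis of $W$ form a $2\times(k+1)$ matrix with singular values at least $c_2$. By the Cauchy–Binet formula, some $2\times2$ minor has absolute value at least $c$, say in columns 1 and 2. So $h=u-v$ with $u,v\in W$ of bounded norm, where $u$ does not involve $x_2$ and $v$ does not involve $x_1$. Lemma 5 gives $|u|,|v|\le C|h|$ on $Z\cap S_J$. This proves the claim.

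For real $y$, the function $(F-G)(\mathbf 1[u>y]-\mathbf 1[v>y])$ is the indicator of
$$Z\cap\{\min(u,v)\le y<\max(u,v)\}.$$
This set therefore has $D_J$-measure at most $2\Delta$. Integrate with weight $dy/(\Delta+|y|)$ over an interval $[-C,C]$ containing all values of $u$ and $v$ on the support. A point of $Z$ with $|h|\ge\Delta$ receives weight at least $|h|/(\Delta+C|h|)\ge c$. Hence
$$D_J(Z\cap\{|h|\ge\Delta\})\le C\Delta\log\Delta^{-1}.$$

Let $Z'=Z\cap\{|h|<\Delta\}$ and $j\in J\setminus J(W)$. Choose a unit $w\in W$ with $\|w\|_j\ge\theta$. Since $|w|\le C\Delta$ on $Z'$, fact 2(4) gives $D_j(Z')\le C(\Delta D_j(Z'))^{1/2}$, that is, $D_j(Z')\le C\Delta$.

Thus $\epsilon_j\le C\Delta\log\Delta^{-1}$ for all $j\in J\setminus J(W)$. It follows that $\Gamma_{J(W)}\le C\Delta\log\Delta^{-1}$. Since $\dim S_{J(W)}\le k-1$, inequality (10) handles the remaining components. □

**Proof of theorem 14, part 1:** Add a requirement to step 4 of the algorithm. For every window $I$ and threshold function $T$ on $\mathbf R^I$, the value $E[H(x)T(x_I)]$ must be within $\eta$ of the average of $yT(x_I)$ over the examples with window $I$.

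For a class of events of fixed V-C dimension, $O(\eta^{-2}\log\delta^{-1})$ examples estimate all probabilities to within $\eta$, with confidence $1-\delta$ [1, chapter 4]. So with this sample size we may assume that the target is admissible. Then the output $G$ satisfies $\Delta_J,\Gamma_J\le2\eta$ for $J=\{1,\dots,m\}$.

While $\dim S_J\ge k+2$ and $D_J(Z)>0$, replace $J$ by $J(W)$, with $W$ from lemma 5. If $\Delta_J,\Gamma_J\le\Delta$ before a step, the discarded components have $\epsilon_j\le C\Delta^{1/2}$ by fact 2(4). So $\Delta_J,\Gamma_J\le C\Delta^{1/2}$ afterwards.

Each step removes at least one component and two dimensions, so there are at most $r$ steps. Lemma 15 now bounds the total error by $C\Delta\log\Delta^{-1}$, where $\Delta=C\eta^{1/2^r}$. Take $\eta=c(\epsilon/\log\epsilon^{-1})^{2^r}$. □

**Proof of theorem 14, part 2:** Use the framework of section 2.2 with $s=k$ and with $r$ in place of $m$. Fix $i$, and put $\gamma_1=2^{-i}$ and $\gamma_{j+1}=\gamma_j^2$.

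Say that a signed measure on $E_j$ has *size* $\gamma$ if it has radius $O(1)$ and a smooth density whose derivatives of each order, including order zero, are $O(\gamma)$. The implied constants may depend on the order but not on $i$. We construct oriented measures $\sigma_{ij}$, and measures $\mu_j$ of size $\gamma_{j+1}$ on $E_j$, with
$$\mu_0=0,\qquad\mu_{j-1}\equiv\sigma_{ij}+\mu_j.$$

Given $\mu_{j-1}$, fix a nonnegative smooth compactly supported function on $E_{j-1}$ that equals 1 on a ball containing the support of $\mu_{j-1}$ for every $i$. Let $\lambda^-$ have $C\gamma_j$ times this function as its density, and let $\lambda^+=\lambda^-+\mu_{j-1}$. For large $C$, both are positive and have size $\gamma_j$.

Let $Y$ be uniform on a disc of radius $c\gamma_j/i^2$ in $P_j\cap K_{ij}$, lying within distance $\gamma_j$ of the origin. For each window $I$ fix a smooth compactly supported probability density $B_I$ on $E_j^I=\{x\in E_j:x_I=0\}$. Put $Q=1-\prod_I(1-B_I)$ and
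$$\sigma_{ij}=\lambda^+*Y-\lambda^-*\check Y,\qquad\mu_j=\big(\lambda^+*(1-Y)-\lambda^-*(1-\check Y)\big)*Q.$$
The required equivalence follows from fact 3.

Since $E_{j-1}+E_j^I=E_j$, the measure $\lambda^\pm*B_I$ is the image of a smooth compactly supported density under a fixed linear map onto $E_j$. It therefore has size $\gamma_j$ on $E_j$. Every term of $Q$ contains some $B_I$, so $\lambda^\pm*Q$ also has size $\gamma_j$. By the mean value theorem, convolution with $1-Y$ or $1-\check Y$ gains another factor $\gamma_j$. Thus $\mu_j$ has size $\gamma_{j+1}$.

We now have $\sigma_i\equiv-\mu_r$ and $\|\sigma_{i1}\|\ge c2^{-i}$. Fact 4 gives $M_{E_j}(\sigma_{ij})\le Ci^2$, so we may take $\pi_i=i^{-4}$ in lemma 9.

It remains to add a background that hides $\mu_r$. Let $Y_*$ be uniform on a fixed disc in $P_r$ with angles in $(1,\pi)$. Let $B$ be uniform on a large centered ball in $E_{r-1}$, and put $\beta=B*(Y_*+\check Y_*)$. The subspace $E_{r-1}$ projects onto $\mathbf R^I$ for each window $I$. If the ball is large enough, each half of $\beta$ has $I$-marginal density at least $c$ on the support of the $I$-marginal of $\mu_r$, for all $i$ and $I$. By part 2 of lemma 9, one half is labeled 1 and the other is labeled 0.

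Consequently the densities of one example under $F_i$ and $G_i$ differ by $O(\gamma_{r+1})$ on a bounded set where both are at least $c$, and they agree elsewhere. Their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is $O(\gamma_{r+1}^2)$. By Pinsker's inequality and part 3 of lemma 9,
$$n_k(D,\epsilon,1/4)\ge c\gamma_{r+1}^{-2}=c\,(2^i)^{2^{r+1}}\qquad\text{whenever }\epsilon\le c\,i^{-4}2^{-i}.$$
Choose the largest such $i$. □

## 5 Conclusion and Open Problems

Finite mixtures of regular distributions always allow linear thresholds to be learned from polynomially many fragmented examples. However, the worst-case sample size is doubly exponential in the number of components. Each component contributes a factor 2 to the degree because disagreement can lie close to the threshold, and a second factor 2 if it can also lie far out in the tails. When $d\ge2k+2m$, seeing $k$ coordinates gives no better worst-case degree than seeing one.

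For unbounded mixtures with $d<2k+2m$ we have not found the exact degree. For $k=1$ and unrestricted $m$, corollary 13 leaves a gap of a factor 16. The results of [12, 14] suggest a change of behavior at $k=d/2$, where two windows can cover all the coordinates.

The components of our hard mixtures are specially constructed. Theorem 12 applies to mixtures of degenerate Gaussians, and to mixtures of uniform distributions on polytopes, but we do not know whether their degree can be exponential in $m$.

Finally, our constants depend on the relative position of the subspaces $S(D_j)$, and the search in section 3 takes time exponential in $d$. For fixed $m$, it would be useful to have an algorithm whose runtime is polynomial in $d$ and in a natural condition number of the mixture.

## References

[1] M. Anthony and P.L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

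[2] S. Ben-David and E. Dichterman (1998). Learning with restricted focus of attention. *J. of Computer and System Sciences* **56**(3), 277-298.

[3] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner and H.U. Simon (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning* **30**, 89-123.

[4] C.K. Chow (1961). On the characterization of threshold functions. *Proc. Symp. on Switching Circuit Theory and Logical Design*, 34-38.

[5] A. De, I. Diakonikolas, V. Feldman and R.A. Servedio (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* **61**(2). arXiv:1206.0985.

[6] I. Diakonikolas and D.M. Kane (2019). Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *Proc. STOC.* arXiv:1811.03491.

[7] I. Diakonikolas, D.M. Kane and A. Stewart (2018). Learning geometric concepts with nasty noise. *Proc. STOC.* arXiv:1707.01242.

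[8] P.W. Goldberg (2001). Learning fixed-dimension linear thresholds from fragmented data. *Information and Computation* **171**(1), 98-122. Numbering follows the manuscript of January 3, 2001.

[9] P.W. Goldberg (2006). A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.* **20**(2), 328-343.

[10] R. O'Donnell and R.A. Servedio (2011). The Chow parameters problem. *SIAM J. Comput.* **40**(1), 165-199.

[11] G. Puccetti, P. Rigo, B. Wang and R. Wang (2019). Centers of probability measures without the mean. *J. Theoretical Probability* **32**. arXiv:1704.02660.

[12] G. Simons (1977). An unexpected expectation. *Annals of Probability* **5**(1), 157-158.

[13] J.F. Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optimization* **10**(4), 1228-1248.

[14] M. Whitmeyer (2026). What to expect when you're expecting. arXiv:2606.30400.
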